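\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\pn}[1]{[\![#1]\!]}

\title{Hyperfinite models for the spectral distributions of bounded degree polynomials in free projections, unitaries and semicirculars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two projections always generate an amenable algebra, and they are free as soon as their angle operator obeys the Nica--Speicher compression formula. We show that for larger free families, spectral distributions of bounded degree do not even detect non-amenability. Fix an integer $D$ and a finite free family of semicircular variables, of Haar unitaries, or of self-adjoint variables with finite spectra. We construct a family in an AF algebra with a faithful trace such that every self-adjoint polynomial of degree at most $D$, with $D\times D$ matrix coefficients, has exactly the same spectral distribution in both families. For semicirculars and unitaries, the AF algebra is the CAR algebra. In particular, a projection $P$ and a variable $Z$ with finitely many (at least three) eigenvalues may generate a hyperfinite algebra although all the compressions $Pf(Z)P$ obey the Nica--Speicher formula, and keep doing so along the liberation process. The proof repeatedly replaces a free variable by a matrix and cancels the resulting error with a smaller free variable.
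\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Compressions, spectral distributions and amenability}
Most applications of free probability predict the spectral distribution of a simple expression: a sum, a product, a compression, or a block matrix of fixed size. For instance, let $P$ be a projection of trace $\alpha$ which is free from a self-adjoint variable $Z$ of law $\mu$. Nica and Speicher proved that $PZP/\alpha$ has law $\mu^{\boxplus 1/\alpha}$ in the compressed space (\cite{NS}). When $Z=Q$ is a projection, $PQP$ follows Wachter's law, the stationary distribution of the free Jacobi process.

In \cite{DH}, Demni and Hamdi use this formula to explain an identity of Kunisky (\cite{Kun}). They end by asking whether the compression property can hold beyond freeness. If $PQP$ has the law of the free compression, then $P$ and $Q$ are indeed free, since under the trace any word containing both projections reduces to a power of $PQP$. But two projections are exceptional in that they generate an amenable algebra. A projection and a free variable with three eigenvalues already generate an algebra having an interpolated free group factor as a direct summand (\cite{Dyk}). This leads to the problem we address here: do the spectral formulas of free probability force, if not freeness, at least non-amenability?

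For groups the answer is positive. By Kesten's theorem, the spectral distribution of the single operator $\sum(u_i+u_i^*)$ in the regular representation decides amenability (\cite{Kes}). For general traces, one elementary example points the other way. If $\gamma_1,\dots,\gamma_d$ are anticommuting symmetries and $s$ is semicircular, then all real linear combinations of the $\gamma_i\otimes s$ are semicircular. This example already fails in degree two.

In higher degree, random matrices reproduce free spectral distributions and spectra asymptotically (\cite{HT}, \cite{Mal}, \cite{CM}), but their limit is again the free family. Freeness up to a finite order (\cite{CVE}, \cite{Dav}) is an exact requirement, but it constrains only finitely many moments, whereas one spectral distribution involves moments of all orders. Finally, free transport (\cite{GS}) deforms a semicircular family without changing the algebra it generates. We know of no earlier exact amenable model covering polynomials of a given arbitrary degree.

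\subsection{Contribution and main results}
Throughout, $C^*$-algebras are unital and carry a faithful tracial state $\tau$, and inclusions preserve the unit and the trace. On matrices, $\tau$ acts entrywise and $\Tr$ is the usual trace. An AF algebra is the closure of an increasing union of finite dimensional $C^*$-algebras, and it embeds with its trace in the hyperfinite $\mathrm{II}_1$ factor. The CAR algebra is $M_{2^\infty}=M_2\otimes M_2\otimes\cdots$. Our main result is the following.

\begin{teo}\label{Th1}
Let $a^\circ=(a_1^\circ,\dots,a_d^\circ)$ be a $*$-free family consisting of
\begin{enumerate}
\item[(i)] standard semicircular variables, or
\item[(ii)] Haar unitaries, or
\item[(iii)] self-adjoint variables with finite spectra, for instance projections of arbitrary traces.
\end{enumerate}
For any $D\geq1$, there is a $d$-tuple $a$ in an AF algebra such that
\begin{equation*}
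\tau\big(p(a)^m\big)=\tau\big(p(a^\circ)^m\big)
\end{equation*}
for all $m\geq1$ and all $*$-polynomials $p$ of degree at most $D$ with coefficients in $M_D$. In cases (i) and (ii), the AF algebra may be taken to be $M_{2^\infty}$.
\end{teo}

Thus $p(a)$ and $p(a^\circ)$ have the same spectral distribution when $p$ is self-adjoint. Applying this to $(p-\lambda)^*(p-\lambda)$, we see that an arbitrary $p$ of degree at most $D/2$ has the same norm, spectrum and Brown measure at $a$ and at $a^\circ$. Case (ii) shows that Kesten's criterion has no bounded degree extension to general traces on free groups. The tuple $a$ must depend on $D$ whenever $a^\circ$ generates a non-amenable von Neumann algebra.

Coming back to the question raised in \cite{DH}, we obtain:

\begin{cor}\label{Cor1}
Let $\alpha\in(0,1)$ and let $\mu$ be a finitely supported probability measure on $\mathbb R$ with at least three atoms. Some AF algebra contains a projection $P$ of trace $\alpha$ and a self-adjoint element $Z$ of law $\mu$, which are not free and have the following property. If $(Y_t)_{t\geq0}$ is a free unitary Brownian motion $*$-free from $\{P,Z\}$, then for every real function $f$ and every $t\geq0$ (including $t=0$), the operator
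\begin{equation*}
\alpha^{-1}PY_tf(Z)Y_t^*P
\end{equation*}
has law $(f_*\mu)^{\boxplus1/\alpha}$ in the compressed space.
\end{cor}

Both statements follow from a result about one semicircular variable. We write $E_N$ for the trace-preserving conditional expectation onto a finite dimensional subalgebra $N$, also acting entrywise on matrices.

\begin{teo}\label{Th2}
Let $N$ be a finite dimensional $C^*$-algebra, let $S$ be a standard semicircular variable free from $N$, and let $n\geq1$. There is a self-adjoint element $x$ in an AF algebra containing $N$ such that
\begin{equation*}
E_N[(\gamma x)^m]=E_N[(\gamma S)^m],\qquad \gamma\in M_n\otimes N,\quad m\geq1.
\end{equation*}
If $N$ is a full matrix algebra, one can take $x\in N\otimes M_{2^\infty}$.
\end{teo}

The element $x$ is built as a geometric series of matrices. Replacing a nearly semicircular variable by a large matrix changes its $R$-transform on $M_n\otimes N$ by a small power series, which we control on a ball of radius slightly less than one. A semicircular variable of size $q$ can be deformed so as to cancel such an error, provided the error is small on a ball of radius greater than $1/q$. This alone would force $q>1$. The key point is that, with the help of coordinates supplied by the new matrix, the error can be rewritten as a series which is small on a ball of radius greater than one. We may then take $q<1$ and iterate.

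Several tools are borrowed. That small perturbations of the semicircular $R$-transform are $R$-transforms goes back, in the scalar case, to Bercovici and Voiculescu (\cite{BV}). We realize such perturbations by a change of variables, in the spirit of Guionnet and Shlyakhtenko (\cite{GS}). This uses Voiculescu's formula for the adjoint of the free difference quotient (\cite{Voi2}) and the shrinking radius of abstract Cauchy--Kovalevskaya theorems (\cite{Nis}). We also rely on Haagerup's inequality (\cite{Haa}, \cite{Boz}) and on linearization (\cite{HT}).

Section 2 gathers notations and standard facts. Section 3 deforms a semicircular variable, with constants independent of $N$. Section 4 estimates the error made in passing to matrices, and Section 5 enlarges its radius of convergence. Theorem \ref{Th2} is proved in Section 6, and Theorem \ref{Th1} and its corollary in Section 7.

\section{Reminder and notations}
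The integer $n$ is fixed until Section 7. The letter $N$ denotes a finite dimensional $C^*$-algebra, and $(b_a)$ is a self-adjoint orthonormal basis of $L^2(N,\tau)$ with $b_1=1$. An operator $X$ is identified with $1\otimes X$.

\subsection{The $R$-transform on $M_n\otimes N$}
Let $X$ be a self-adjoint element of an algebra containing $N$. By the implicit function theorem, the equation
\begin{equation}\label{DefR}
E_N\big[(X-R)(1-\beta(X-R))^{-1}\big]=0
\end{equation}
has a unique continuous solution $R=R_X(\beta)\in M_n\otimes N$ for $\beta$ near $0$ in $M_n\otimes N$, and this solution is holomorphic. All identities involving $\beta$ are meant near the origin. Set
\begin{equation*}
\Omega_X(\beta):=\big(1-\beta(X-R_X(\beta))\big)^{-1}\beta .
\end{equation*}
For invertible $\beta$ we have $\Omega_X(\beta)=(\beta^{-1}+R_X(\beta)-X)^{-1}$, and \eqref{DefR} is equivalent to
\begin{equation}\label{EOm}
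E_N[\Omega_X(\beta)]=\beta .
\end{equation}
Thus $R_X$ is Voiculescu's operator-valued $R$-transform (\cite{Voi1}). We have $\Omega_X(\beta^*)=\Omega_X(\beta)^*$. If $b=b^*\in N$, $t,\sigma\in\mathbb R$, and $S'$ is a standard semicircular variable free from $\{N,X\}$, then
\begin{equation}\label{Add}
R_{b+tX+\sigma S'}(\beta)=b+tR_X(t\beta)+\sigma^2\tau(\beta).
\end{equation}
Moreover $\Omega_X(\beta)=(1-\gamma X)^{-1}\gamma$ with $\gamma=(1+\beta R_X(\beta))^{-1}\beta$. Hence $R_X$ determines $E_N[(\gamma X)^m]$ for all $\gamma\in M_n\otimes N$ and all $m$.

We also need the potential
\begin{equation*}
\Phi_X(\beta):=\Tr\tau\big[\beta R-\log(1-\beta(X-R))\big]_{R=R_X(\beta)} .
\end{equation*}
By \eqref{EOm}, the right-hand side is stationary in $R$. Therefore
\begin{equation}\label{Var}
\nabla\Phi_X=R_X,\qquad \frac{d}{ds}\Phi_{X_s}(\beta)=\Tr\tau\big(\dot X_s\,\Omega_{X_s}(\beta)\big)
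\end{equation}
for any $C^1$ path $(X_s)$, the gradient being taken for the bilinear form $\Tr\tau(\cdot\,\cdot)$. Writing $\Psi^\dagger(\beta):=\overline{\Psi(\beta^*)}$, we have $\Phi_X^\dagger=\Phi_X$. Also $\Phi_{tX}(\beta)=\Phi_X(t\beta)$.

\subsection{Power series and polynomial identities}
A homogeneous polynomial of degree $m$ in non commuting letters $z_1,\dots,z_\nu$ is identified with its vector of coefficients in $(\mathbb C^\nu)^{\otimes m}$, whose Euclidean norm is denoted $|\cdot|$. For $t>0$, let $\cF_t$ be the Banach algebra of series $f=\sum_m f_m$ such that
\begin{equation*}
\|f\|_t:=\sum_{m\geq0}t^m|f_m|<\infty .
\end{equation*}
We use the same notation for a finite family $f=(f_\iota)$ of series. In that case $|f_m|$ is the operator norm of the coefficient matrix $(f_{\iota,w})$, where $w$ runs over words of length $m$. With $f\otimes g:=(f_\iota g_{\iota'})$ and for a scalar matrix $C$, we have
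\begin{equation}\label{Fam}
\|f\otimes g\|_t\leq\|f\|_t\|g\|_t,\qquad \|Cf\|_t\leq\|C\|\,\|f\|_t,\qquad \|z\|_t=t .
\end{equation}
These bounds do not involve the number of letters.

Let $\cH_m\subset(\mathbb C^\nu)^{\otimes m}$ be the orthogonal complement of the polynomial identities of $M_n$, that is, of the polynomials vanishing on $M_n^\nu$. It is stable under complex conjugation and under reversal of words. Furthermore,
\begin{equation}\label{Thin}
\dim\cH_m\leq n^2(m+1)^{\nu n^2},\qquad \cH_{m+m'}\subset\cH_m\otimes\cH_{m'} .
\end{equation}
The inequality holds because $\cH_m$ embeds in the $M_n$-valued polynomials of degree $m$ in $\nu n^2$ commuting variables. The inclusion holds because the identities form an ideal; it says that $(\cH_m)$ is a subproduct system in the sense of \cite{SS}.

\subsection{A semicircular variable free from $N$}
Let $S$ be such a variable, of variance one. Let $\cP$ be the algebra generated by $N$ and $S$, and $\cA$ its norm closure. We recall the Fock space model (\cite{Shl}). One has $L^2(\cA)=\bigoplus_{m\geq0}L^2(N)^{\otimes(m+1)}$, the algebra $N$ acts on the first factor, and $S=L+L^*$, where $L^*\xi=1\otimes\xi$ and $LbL^*=\tau(b)$. The tensor $c_0\otimes\dots\otimes c_m$ corresponds to the Wick polynomial
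\begin{equation}\label{Wick}
W(c_0,\dots,c_m)=\sum_{k=0}^m(c_0L^*)\cdots(c_{k-1}L^*)\,c_k\,(Lc_{k+1})\cdots(Lc_m)\in\cP ,
\end{equation}
which has degree $m$ in $S$.

The derivation $\partial:\cP\to\cP\otimes\cP$ is defined by $\partial N=0$ and $\partial S=1\otimes1$. Its iterate $\partial^j:\cP\to\cP^{\otimes(j+1)}$ sends a Wick polynomial to the sum over all the ways of cutting $(c_0,\dots,c_m)$ into $j+1$ non empty consecutive blocks. For $f\in\cP$, we have $Lf=(\tau\otimes\id)\partial f$ and we set $L'f:=(\id\otimes\tau)\partial f$. Moreover,
\begin{equation}\label{SD}
\tau(Sf)=(\tau\otimes\tau)\partial f,\qquad \|f\|_2^2=\|E_Nf\|_2^2+\|(E_N\otimes\id)\partial f\|_2^2 .
\end{equation}

We shall work with families $c_1,\dots,c_\nu\in N$ satisfying
\begin{equation}\label{Legs}
\big\|[\tau(c_\lambda^*c_{\lambda'})]_{\lambda,\lambda'}\big\|\leq1,\qquad \sum_\lambda\|c_\lambda\|\leq\Gamma .
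\end{equation}
For a word $w$ of length $m$ put $W_w:=W(c_{w_1},\dots,c_{w_m})$, and extend this linearly to $W_e$, $e\in(\mathbb C^\nu)^{\otimes m}$. The next lemma is a form of Haagerup's inequality.

\begin{lem}\label{Haag}
Under \eqref{Legs}, we have $\|W_e\|\leq m\Gamma|e|$.
\end{lem}
\begin{proof}
By \eqref{Legs}, the row $(c_\lambda L^*)_\lambda$ and the column $(Lc_\lambda)_\lambda$ are contractions. Expand $W_e$ by \eqref{Wick}, and fix the position $k$ and the letter $\lambda$ standing there. The corresponding term is the product of a contractive row, of $[e_{w'\lambda w''}]_{w',w''}\otimes c_\lambda$, and of a contractive column. Its norm is at most $|e|\,\|c_\lambda\|$.
\end{proof}

Let $\|\cdot\|_\wedge$ be the projective tensor norm built from the operator norm. For $r>0$, let $\cP_r$ be the completion of $\cP$ for
\begin{equation*}
[f]_r:=\sum_{j\geq0}r^j\|\partial^jf\|_\wedge .
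\end{equation*}
By the Leibniz rule it is a Banach $*$-algebra, to which $\partial$ and \eqref{SD} extend by continuity. An element of $\cP_r$ and its image in $\cA$ are denoted by the same letter. We say that $X$ is \emph{admissible over $N$} if it is a self-adjoint element of some $\cP_r$ and
\begin{equation*}
\|X-S\|\leq1,\qquad \|\partial X-1\otimes1\|_\wedge\leq\varepsilon_0:=10^{-6}.
\end{equation*}

\section{Deforming a semicircular variable}
It is essential in the following proposition that $\eta$ does not depend on $N$.

\begin{pro}\label{Real}
Let $\nu\geq1$, $\Gamma\geq1$ and $\theta>1$. There is $\eta=\eta(n,\nu,\Gamma,\theta)>0$ with the following property. Let $c_1,\dots,c_\nu\in N$ satisfy \eqref{Legs}, let $K\in\cF_\theta$ have no constant term and satisfy $\|K\|_\theta\leq\eta$, and set
\begin{equation*}
\Psi(\beta):=\Tr K\big(\tau(c_1\beta),\dots,\tau(c_\nu\beta)\big),\qquad\beta\in M_n\otimes N .
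\end{equation*}
Then some $X$, admissible over $N$, satisfies $\Phi_X=\Phi_S+\frac12(\Psi+\Psi^\dagger)$.
\end{pro}

We obtain $X$ as the endpoint of a path starting at $S$. The proof has three parts: we introduce the operators from which its velocity is built, we estimate them, and we solve the resulting equation.

\subsection{Integration by parts}
Equip $\cP\otimes\cP$ with the product $(f\otimes g)\#(a\otimes b)=fa\otimes bg$. Define $T_A:\cP\to\cP$, linearly in $A\in\cP\otimes\cP$, by
\begin{equation*}
T_{a\otimes b}\,g:=bSag-bL(ag)-L'(b)ag .
\end{equation*}
The first identity in \eqref{SD}, applied to $agfb$, gives
\begin{equation}\label{IBP}
\tau\big((T_Ag)f\big)=\tau\big(g\,(\id\otimes\tau)(\partial f\#A)\big).
\end{equation}
Let $t_\lambda^A:=c_\lambda T_A$. For $A=1\otimes1$, this is $t_\lambda:=c_\lambda L^*$. Multiplying \eqref{Wick} on the right by $L^*$ shows that $W_wL^*=t_{w_1}\cdots t_{w_m}+L'(W_w)$. Consequently, every homogeneous polynomial $e$ of positive degree satisfies
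\begin{equation}\label{Creat}
e(t_1,\dots,t_\nu)=T_{1\otimes W_e}.
\end{equation}

\subsection{Estimates}
For an integer $\ell$, put $h:=n^2(\ell+1)^{\nu n^2}$ and $B:=\ell^2h\Gamma$. Both grow polynomially in $\ell$, so we can fix $\ell$ such that
\begin{equation}\label{Ell}
23hB^2\leq\theta^\ell .
\end{equation}
Set $r(s):=2^{-s}/(2B)$ for $s\in[0,1]$. Let $\mathcal X$ and $\mathcal X_2$ be the completions of $C[0,1]\otimes\cP$ and $C[0,1]\otimes\cP\otimes\cP$ for the norms
\begin{equation*}
\pn{f}:=\sum_j\sup_s r(s)^j\|\partial^jf(s)\|_\wedge,\qquad
\pn{A}:=\sum_{i,j}\sup_s r(s)^{i+j}\|(\partial^i\otimes\partial^j)A(s)\|_\wedge .
\end{equation*}
Both are Banach algebras. Since $\partial^jL=(\tau\otimes\id)\partial^{j+1}$ and $r(s)\geq1/(4B)$, the operator $L$ has norm at most $4B$ on $\mathcal X$, and so does $L'$. Also $\pn{S}\leq3$. Now expand $\partial^j(T_Ag)$ by the Leibniz rule. Permuting factors, multiplying them and applying $\tau$ are contractions for projective norms, so
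\begin{equation}\label{TA}
\pn{T_Ag}\leq(3+8B)\pn{A}\,\pn{g}\leq11B\,\pn{A}\,\pn{g}.
\end{equation}

Let $e$ be a unit vector of $\cH_\ell$. The tensor $\partial^jW_e$ is a sum over at most $\ell^j$ cuts. For each cut, \eqref{Thin} expands $e$ into at most $h^{j+1}$ tensor products of unit vectors, with coefficients of modulus at most one. Lemma \ref{Haag} then yields
\begin{equation*}
\|\partial^jW_e\|_\wedge\leq\ell^jh^{j+1}(\ell\Gamma)^{j+1}\leq B^{j+1},
\end{equation*}
whence $\pn{W_e}\leq2B$. By \eqref{Creat} and \eqref{TA}, the operator $e(t)$ has norm at most $22B^2$ on $\mathcal X$. Using \eqref{TA} again, we find $\kappa>0$ such that
\begin{equation}\label{Block}
\|e(t^A)\|\leq23B^2\quad\text{whenever}\quad \pn{A-1\otimes1}\leq\kappa .
\end{equation}
In this section, $\kappa$ and the constants $C$ depend only on $n,\nu,\Gamma,\theta$.

Write $K=\sum_wk_wz_{w_m}\cdots z_{w_1}$, and let $k_m$ be the vector $(k_w)_{|w|=m}$. We may assume that $k_m\in\cH_m$, because projecting onto $\cH_m$ does not change $\Psi$ or increase $\|K\|_\theta$. Define
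\begin{equation*}
V(A):=\sum_{m\geq1}\sum_{|w|=m}k_w\,t^A_{w_1}\cdots t^A_{w_{m-1}}c_{w_m}.
\end{equation*}
If $m=j\ell+i$ with $1\leq i\leq\ell$, then $k_m\in\cH_\ell^{\otimes j}\otimes(\mathbb C^\nu)^{\otimes i}$. Expand $k_m$ in a product orthonormal basis, which has at most $h^j\nu^\ell$ elements. By \eqref{Block} and \eqref{Ell}, the $m$-th term of $V(A)$ has norm at most
\begin{equation*}
C(23hB^2)^j|k_m|\leq C\theta^m|k_m| .
\end{equation*}
So $V$ is a holomorphic map, bounded by $C\eta$, from the open ball of radius $\kappa$ around $1\otimes1$ in $\mathcal X_2$ into $\mathcal X$. By Cauchy's estimate, it is $C\eta$-Lipschitz on the ball of radius $\kappa/2$.

\subsection{End of the proof of Proposition \ref{Real}}
For a self-adjoint $v\in\mathcal X$, put $X_s:=S+\int_0^sv(s')\,ds'$. We have $(\partial^i\otimes\partial^j)\partial=\partial^{i+j+1}$ and $\int_0^sr(s')^{-j}ds'\leq r(s)^{-j}/(j\log2)$. Therefore
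\begin{equation}\label{CK}
\pn{\partial X-1\otimes1}=\sum_{j\geq1}j\sup_s r(s)^{j-1}\Big\|\int_0^s\partial^jv\Big\|_\wedge\leq6B\pn{v}.
\end{equation}
Hence, on a ball of radius $1/C$, the inverse $A(v):=(\partial X)^{-1}$ exists in $\mathcal X_2$, lies within $\kappa/2$ of $1\otimes1$, and is $C$-Lipschitz in $v$. For small $\eta$, the map
\begin{equation*}
v\mapsto\tfrac12\big(V(A(v))+V(A(v))^*\big)
\end{equation*}
is a contraction of this ball. Its fixed point satisfies $\pn{v}\leq C\eta$. By \eqref{CK}, the endpoint $X_1$ is admissible once $\eta$ is small enough.

Fix $s$ and a small $\beta$, and write $\Omega=\Omega_{X_s}(\beta)$ and $A=(\partial X_s)^{-1}$. The Neumann series defining $\Omega$ converges in $M_n\otimes\cP_{r(1)}$. We have $\partial\Omega=\Omega(\partial X_s)\Omega$, so that $\partial\Omega\#A=\Omega\otimes\Omega$, where the $M_n$-components are multiplied. Set $\zeta_\lambda:=\tau(c_\lambda\beta)$, which equals $\tau(c_\lambda\Omega)$ by \eqref{EOm}. Applying \eqref{IBP} to the entries of $\Omega c_\lambda$, we get
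\begin{equation*}
\tau\big((t_\lambda^Ag)\,\Omega\big)=\tau(g\,\Omega)\,\zeta_\lambda .
\end{equation*}
Iterating gives $\tau(V(A)\Omega)=K(\zeta)$. Since $\Omega_{X_s}(\beta)^*=\Omega_{X_s}(\beta^*)$, formula \eqref{Var} yields
\begin{equation*}
\frac{d}{ds}\Phi_{X_s}=\frac12(\Psi+\Psi^\dagger).
\end{equation*}
Integrating over $[0,1]$ proves the proposition with $X=X_1$. \qed

\section{Replacing an admissible variable by a matrix}
From now on,
\begin{equation*}
\rho:=0.95,\qquad\rho':=1.05,\qquad q:=0.98 .
\end{equation*}
Let $X$ be admissible over $N$. Write $\beta=\sum_az_ab_a$, where the $z_a$ are letters commuting with operators. Equation \eqref{DefR} reads
\begin{equation*}
R=E_NX+E_N[(X-R)\Omega(X-R)],\qquad \Omega=(1-\beta(X-R))^{-1}\beta .
\end{equation*}
It determines recursively formal series $R=\sum z_wR_w$ and $\Omega=\sum z_w\Omega_w$. The method of majorants gives $\|R_w\|\leq C^{|w|+1}$. Substituting $z_a=\tau(b_a\beta)\in M_n$ recovers $R_X(\beta)$ and $\Omega_X(\beta)$. In this section, the constants $C$ may depend on $n$, $N$ and $X$.

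\subsection{Analysis of the resolvent}
For $e\in L^2(N)^{\otimes m}$ put $\Omega_e:=\sum e_w\Omega_w$, and let $\omega_m:=\sup_{|e|=1}\|\Omega_e\|_2$. Consider also the family of series
\begin{equation*}
\psi_{aa'}:=\tau(\Omega\,b_{a'}Sb_a).
\end{equation*}

\begin{lem}\label{L2}
We have $\sum_m(0.96)^m\omega_m\leq48$ and $\|\psi-z\otimes z\|_\rho\leq3\cdot10^{-3}$. Moreover $R\in\cF_{0.96}\otimes N$.
\end{lem}
\begin{proof}
We have $\omega_1=1$, $E_N\Omega=\beta$ and
\begin{equation}\label{dOm}
\partial\Omega=\Omega\otimes\Omega+\Omega(\partial X-1\otimes1)\Omega .
\end{equation}
For $f,g\in\cA$, the degree $m$ part of $\Omega f\otimes g\Omega$ is a map from $L^2(N)^{\otimes m}$ to $L^2(\cA)\otimes L^2(\cA)$. It is a sum of tensor products of Hilbert space operators, so its norm is at most $\|f\|\|g\|\sum_{k=1}^{m-1}\omega_k\omega_{m-k}$. The second identity in \eqref{SD} therefore gives, for $m\geq2$,
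\begin{equation*}
\omega_m\leq\omega_{m-1}+\varepsilon_0\sum_{k=1}^{m-1}\omega_k\omega_{m-k}.
\end{equation*}
The partial sums $\Sigma_m$ of $\sum(0.96)^k\omega_k$ thus satisfy $\Sigma_{m+1}\leq0.96(1+\Sigma_m)+\varepsilon_0\Sigma_m^2$. By induction they do not exceed $48$.

By the first identity in \eqref{SD}, the $\psi_{aa'}$ are the coordinates of $(E_N\otimes E_N)\partial\Omega$. So \eqref{dOm} gives $\|\psi-z\otimes z\|_\rho\leq48^2\varepsilon_0$.

Finally, \eqref{DefR} implies $R\beta=E_N(X\Omega)$. As $b_1=1$, we get $R_w=E_N(X\Omega_{w1})$. The degree $m$ part of each coordinate of $R$ therefore has norm at most $3\omega_{m+1}$.
\end{proof}

Let $\cQ$ be the quotient of $\cF_\rho$ by the closed ideal of series whose homogeneous parts are identities of $M_n$. An element of $\cQ$ is determined by its values at small $n\times n$ matrices. We denote by $\hat\otimes$ the projective tensor product.

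\begin{lem}\label{Inv}
The element $1-\beta(X-R)$ is invertible in $\cQ\hat\otimes\cA$.
\end{lem}
\begin{proof}
We first pass from the $L^2$ norm to the operator norm. Let $X^{(m)}$ be the component of $X$ in $L^2(N)^{\otimes(m+1)}$. Different cuts are orthogonal, so $\|\partial^jX\|_2^2=\sum_m\binom mj\|X^{(m)}\|_2^2$. Hence
\begin{equation*}
\sum_m(1+r^2)^m\|X^{(m)}\|_2^2\leq[X]_r^2<\infty
\end{equation*}
for some $r>0$. Lemma \ref{Haag}, applied to the basis $(b_a)$, shows that $\|X^{(m)}\|$ decays exponentially. It also shows that $\|f\|\leq C(k+1)^2\|f\|_2$ if $f\in\cP$ has degree at most $k$ in $S$.

Let $e$ be a unit vector of degree $m$. In the polynomial $\Omega_e$, keep the coefficients $R_w$ and replace $X$ by some $X^\circ$ with $\|X-X^\circ\|\leq1$. This changes $\Omega_e$ by at most $C^m\|X-X^\circ\|$. Truncating $X$ at a large enough multiple of $m$, we obtain an element of $\cP$ of degree $O(m^2)$ within distance one of $\Omega_e$. Consequently,
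\begin{equation}\label{BM}
\|\Omega_e\|\leq Cm^4(1+\omega_m).
\end{equation}

The formal inverse of $1-\beta(X-R)$ is $G:=\sum z_w\Omega_{w1}$. Its degree $m$ part equals $\sum_ee(z)\otimes\Omega_{e\otimes b_1}$, where $e$ runs over any real orthonormal basis. Choose this basis adapted to $\cH_m\oplus\cH_m^\perp$. Only $\dim\cH_m$ terms survive in $\cQ\hat\otimes\cA$. By \eqref{Thin}, \eqref{BM}, Lemma \ref{L2} and $\rho<0.96$, the series $G$ converges absolutely there. The series $1-\beta(X-R)$ does too, so their products can be computed degree by degree.
\end{proof}

\subsection{Finite dimensional approximation}
We use the theorem of Haagerup and Thorbj{\o}rnsen in the form given by Male (\cite{HT}, \cite{Mal}). Suppose that the traces and norms of all polynomials in some deterministic matrices converge to those of a limiting family. Then the same holds almost surely after adding a GUE matrix, whose limit is a semicircular variable free from that family.

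It follows that there are finite dimensional algebras $N_p\supset N$ and self-adjoint elements $S_p\in N_p$ such that
\begin{equation}\label{Strong}
\|f(S_p)\|\to\|f(S)\|,\qquad\tau(f(S_p))\to\tau(f(S)),\qquad f\in\cP .
\end{equation}
If $N$ is a full matrix algebra, take $N_p=N\otimes M_{2^p}$. In general, write $\tau$ as a convex combination of a fixed number of faithful traces with rational weights, all tending to $\tau$ as $p\to\infty$. Each of them comes from an embedding of $N$ in a large matrix algebra, and we let $N_p$ be the weighted direct sum of these algebras.

\begin{pro}\label{Approx}
For large $p$, there are a self-adjoint $X_p\in N_p$ with $\|X_p\|\leq3$, a series $\Delta_p\in\cF_\rho$ and a family $\psi_p$ in $\cF_\rho$, both without constant terms, such that
\begin{equation*}
\Tr\Delta_p(z)=\Phi_X(\beta)-\Phi_{X_p}(\beta),\qquad
\psi_{p,aa'}(z)=\tau\big(\Omega_{X_p}(\beta)\,b_{a'}S_pb_a\big)
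\end{equation*}
for small $\beta=\sum z_a\otimes b_a\in M_n\otimes N$. Moreover $\|\Delta_p\|_\rho\to0$ and $\|\psi_p-z\otimes z\|_\rho\leq10^{-2}$.
\end{pro}
\begin{proof}
Let $\mathcal B\subset\prod N_p$ be the $C^*$-algebra generated by $N$, by $(S_p)$ and by the null sequences. By \eqref{Strong} there is a surjection $\pi:\mathcal B\to\cA$ such that $\|y_p\|\to\|\pi y\|$ and $\tau(y_p)\to\tau(\pi y)$ for $y\in\mathcal B$. Lift $X$ to a self-adjoint $(X_p)$ of the same norm. The induced map $\cQ\hat\otimes\mathcal B\to\cQ\hat\otimes\cA$ is onto, and $\limsup\|T_p\|\leq\|\pi T\|$ for $T\in\cQ\hat\otimes\mathcal B$. This inequality is checked on finite tensors and extends by density.

Lift the inverse $G$ of Lemma \ref{Inv} to $(G_p)$. Then $1-\beta(X_p-R)$ is invertible in $\cQ\hat\otimes N_p$ for large $p$, with inverse $G_p+o(1)$. Hence
\begin{equation*}
\Xi_p(g):=E_N\big[(X_p-R-g)(1-\beta(X_p-R-g))^{-1}\big]
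\end{equation*}
is holomorphic for $g$ in a fixed ball around $0$ in $\cQ\hat\otimes N$. It converges uniformly there to the analogous map $\Xi$ built from $X$. Indeed, truncate the Neumann series in $g$ and approximate $(G_p)$ by a finite tensor. What remains depends on $p$ only through finitely many numbers $\tau(y_p)$ with $y\in\mathcal B$.

We have $\Xi(0)=0$, and the derivative of $\Xi$ at $0$ is $-\mathcal L$, where
\begin{equation*}
\mathcal Lg:=E_N[G'gG],\qquad G':=(1-(X-R)\beta)^{-1}.
\end{equation*}
We claim that $\mathcal Mg:=g-dR[\beta g\beta]$ is a right inverse of $\mathcal L$, where $dR$ is the differential of $R$ with respect to $\beta$. The map $\mathcal M$ is bounded on $\cQ\hat\otimes N$ because $R\in\cF_{0.96}\otimes N$. It suffices to check the claim at small matrices. There, differentiating \eqref{DefR} in the direction $\beta g\beta$ gives
\begin{equation*}
E_N[(G'-1)g(G-1)]=\mathcal L\big(dR[\beta g\beta]\big).
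\end{equation*}
Since $E_NG=E_NG'=1$ by \eqref{DefR}, the left-hand side is $\mathcal Lg-g$, which proves the claim.

The map $g\mapsto g+\Xi(\mathcal Mg)$ thus vanishes at $0$ together with its derivative. By Cauchy's estimate, $g\mapsto g+\Xi_p(\mathcal Mg)$ is a contraction of a small fixed ball for large $p$, and its fixed point $g_p$ tends to $0$. The element $R_p:=R+\mathcal Mg_p$ solves \eqref{DefR} for $X_p$, so its values at small matrices are $R_{X_p}(\beta)$.

In view of \eqref{Var}, we take for $\Delta_p$ the representative of least norm of
\begin{equation*}
\sum_{m\geq1}\frac1m\big[\tau(\beta(R-R_p))\big]_m ,
\end{equation*}
where $[\,\cdot\,]_m$ is the part of degree $m$. It tends to $0$. Finally, $(1-\beta(X_p-R_p))^{-1}\beta=G_p\beta+o(1)$. So each of the finitely many $\psi_{p,aa'}$ converges to $\psi_{aa'}$ in $\cQ$, and has representatives converging in $\cF_\rho$. Lemma \ref{L2} gives the last bound.
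\end{proof}

\section{Enlarging the radius of convergence}
We add letters $y=(y_{aa'})$ to the letters $z=(z_a)$. On the graph $y=z\otimes z$, a cubic monomial in $z$ can be written in two orthogonal ways, and averaging them lowers its norm. The next proposition exploits this on a perturbed graph.

\begin{pro}\label{Ext}
Let $\Delta\in\cF_\rho$ and $\psi=(\psi_{aa'})$ be series in $z$ without constant terms, with $\|\psi-z\otimes z\|_\rho\leq10^{-2}$. There is a series $K$ in $(z,y)$ without constant term such that $\|K\|_{\rho'}\leq21\|\Delta\|_\rho$, and such that the matrix function $K(z,y)-\Delta(z)$ vanishes together with its differential at all points $(z,\psi(z))$ near the origin.
\end{pro}
\begin{proof}
Let $f=\sum_mf_mz^{\otimes m}$ be a series or a family of series, and let $u$ be a family indexed by triples of letters of $z$. Set
\begin{equation*}
f[u]:=\sum_{j\geq0}\sum_{i=0}^2f_{3j+i}\big(u^{\otimes j}\otimes z^{\otimes i}\big),
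\end{equation*}
so that $f[z^{\otimes3}]=f$. We have $(\rho'/\rho)^2<1.23$, $0.8<\rho^3$ and $j(0.8)^{j-1}\rho^{-3j}<7$ for all $j$. By \eqref{Fam}, on the ball $\|u\|_{\rho'}\leq0.8$,
\begin{equation}\label{Subs}
\|f[u]\|_{\rho'}\leq1.23\|f\|_\rho,\qquad\|d_uf[u]\|\leq9\|f\|_\rho .
\end{equation}

Let $u^0:=\frac12(z\otimes y+y\otimes z)$. Its coefficient matrix has orthogonal rows of length $1/\sqrt2$, so
\begin{equation*}
\|u^0\|_{\rho'}=(\rho')^2/\sqrt2<0.78 .
\end{equation*}
On the graph, $u^0(z,\psi(z))=z^{\otimes3}+\mathcal E(z)$ with $\|\mathcal E\|_\rho\leq10^{-2}$. By \eqref{Subs}, the map $u\mapsto u^0-\mathcal E[u]$ is a contraction of the above ball. Let $u$ be its fixed point, which has no constant term.

For small matrices $z$, both $U=u(z,\psi(z))$ and $U=z^{\otimes3}$ solve
\begin{equation*}
U+\mathcal E[U]=z^{\otimes3}+\mathcal E(z).
\end{equation*}
At the origin, the derivative of the left-hand side in $U$ is $1+\mathcal E_3$, which is invertible. Hence $u(z,\psi(z))=z^{\otimes3}$. Now set
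\begin{equation*}
K:=\Delta[u]+d_u\Delta[u]\,(z^{\otimes3}-u).
\end{equation*}
The bound on $K$ follows from \eqref{Subs} and $\|z^{\otimes3}-u\|_{\rho'}\leq2$. By Taylor's formula,
\begin{equation*}
K(z,y)-\Delta(z)=O\big(\|z^{\otimes3}-u(z,y)\|^2\big)
\end{equation*}
at small matrices, which proves the last assertion.
\end{proof}

\section{The iteration: proof of Theorem \ref{Th2}}

\subsection{One step}
\begin{pro}\label{Step}
Let $X$ be admissible over $N$. There are a finite dimensional $N'\supset N$, a self-adjoint $\tilde X\in N'$ with $\|\tilde X\|\leq3$, and an $X'$ admissible over $N'$, such that the $R$-transforms over $N$ satisfy
\begin{equation*}
R_{\tilde X+qX'}(\beta)=R_X(\beta)+q^2\tau(\beta),\qquad\beta\in M_n\otimes N .
\end{equation*}
If $N$ is a full matrix algebra, one can take $N'=N\otimes M_{2^p}$ with $p\geq1$.
\end{pro}
\begin{proof}
Apply Proposition \ref{Ext} to the series $\Delta_p$ and $\psi_p$ of Proposition \ref{Approx}. This gives series $K_p$ with $\|K_p\|_{\rho'}\to0$. Let $(c_\lambda)$ be the family consisting of the $b_a$ and of the $b_{a'}S_pb_a$, matched with the letters $z_a$ and $y_{aa'}$. Set
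\begin{equation*}
\Psi(\beta'):=\Tr K_p\big((\tau(c_\lambda\beta'))_\lambda\big),\qquad\beta'\in M_n\otimes N_p .
\end{equation*}
The number $\nu$ of the $c_\lambda$ does not depend on $p$. By \eqref{Strong}, their norms stay bounded and their Gram matrix tends to the identity. So for large $p$, the family $(c_\lambda/1.01)$ satisfies \eqref{Legs} with a fixed $\Gamma$.

In terms of this family, $\Psi(\beta'/q)$ is given by the series $K_p(1.01\,\cdot/q)$. Its norm in $\cF_\theta$ equals $\|K_p\|_{\rho'}$, where
\begin{equation*}
\theta:=q\rho'/1.01>1 .
\end{equation*}
Fix $p$ so large that this norm is at most $\eta(n,\nu,\Gamma,\theta)$, and put $N':=N_p$ and $\tilde X:=X_p$. Proposition \ref{Real}, applied over $N'$, provides an admissible $X'$ such that the $R$-transform of $qX'$ over $N'$ is
\begin{equation}\label{Rprime}
R'(\beta')=q^2\tau(\beta')+\tfrac12\nabla(\Psi+\Psi^\dagger)(\beta').
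\end{equation}

Let $\Theta(\beta'):=(\Phi_X-\Phi_{\tilde X})(E_N\beta')$. By Propositions \ref{Approx} and \ref{Ext}, the gradient of $\Psi-\Theta$ vanishes at every point
\begin{equation*}
\beta'=\Omega_{\tilde X}(\beta),\qquad\beta\in M_n\otimes N\ \text{small}.
\end{equation*}
The set of these points is stable under adjoints, and $\Theta^\dagger=\Theta$. So the gradient of $\Psi^\dagger-\Theta$ vanishes there as well. Since $E_N\beta'=\beta$, equation \eqref{Rprime} becomes
\begin{equation*}
R'(\beta')=q^2\tau(\beta)+R_X(\beta)-R_{\tilde X}(\beta).
\end{equation*}
For invertible $\beta$, we have $(\beta')^{-1}=\beta^{-1}+R_{\tilde X}(\beta)-\tilde X$. Equation \eqref{EOm} for $qX'$ over $N'$ then reads
\begin{equation*}
E_{N'}\Big[\big(\beta^{-1}+R_X(\beta)+q^2\tau(\beta)-\tilde X-qX'\big)^{-1}\Big]=\beta' .
\end{equation*}
Applying $E_N$ turns the right-hand side into $\beta$, and this characterizes $R_{\tilde X+qX'}$.
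\end{proof}

\subsection{End of the proof of Theorem \ref{Th2}}
Start from $N^{0}:=N$ and $X^{0}:=S$, and apply Proposition \ref{Step} repeatedly (superscripts on $N$ and $X$ count the steps). We obtain algebras $N^0\subset N^1\subset\cdots$, elements $\tilde X^j\in N^{j+1}$, and variables $X^j$ admissible over $N^j$. Set
\begin{equation*}
x_j:=\sum_{i<j}q^i\tilde X^i\in N^j,\qquad\sigma_j^2:=\sum_{i>j}q^{2i},\qquad H_j:=x_j+q^jX^j+\sigma_jS',
\end{equation*}
where $S'$ is a standard semicircular variable free from $\{N^j,X^j\}$. By \eqref{Add} and Proposition \ref{Step}, the $R$-transforms over $N^j$ satisfy
\begin{equation*}
R_{H_{j+1}}(\beta)=x_j+q^jR_{X^j}(q^j\beta)+(q^{2j+2}+\sigma_{j+1}^2)\tau(\beta)=R_{H_j}(\beta).
\end{equation*}
Hence, for $\gamma\in M_n\otimes N$, the moment $E_N[(\gamma H_j)^m]$ does not depend on $j$. The variable $H_0$ is semicircular of variance $1/(1-q^2)$ and free from $N$.

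The closure of $\bigcup N^j$ is an AF algebra. Its trace is faithful, since its GNS representation is injective on each $N^j$. The sequence $(x_j)$ converges in norm to an element $x_\infty$ of this algebra, and
\begin{equation*}
\|H_j-x_j\|\leq3q^j+2\sigma_j\to0 .
\end{equation*}
Therefore $x:=\sqrt{1-q^2}\,x_\infty$ has the required moments. If $N$ is a full matrix algebra, the AF algebra is $N\otimes M_{2^\infty}$. \qed

\begin{rem}
The finiteness of $n$ enters through the polynomial growth in \eqref{Thin}. It is used twice: to choose $\ell$ in \eqref{Ell}, and to sum the series in Lemma \ref{Inv}.
\end{rem}

\section{Free projections and unitaries: proof of Theorem \ref{Th1}}

\subsection{Linearization}
Call two tuples $a$ and $a^\circ$ \emph{$n$-isospectral} if $\tau(\Lambda(a)^m)=\tau(\Lambda(a^\circ)^m)$ for all $m$ and all pencils $\Lambda(a)=\gamma_0+\sum\gamma_i\otimes a_i$ with coefficients in $M_n$. Equivalently, the matrices $\tau((1-\Lambda)^{-1})$ agree for all small pencils.

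\begin{lem}\label{Lin}
Let $a$ and $a^\circ$ be $2n$-isospectral. Then they are $n$-isospectral after appending to both any one of the following: an affine combination of the entries; a product $a_ia_j$; or an inverse $a_i^{-1}$, provided that $a_i$ is self-adjoint and $a_i^\circ$ is positive and invertible.
\end{lem}
\begin{proof}
The first case is clear. In the third one, $a_i$ and $a_i^\circ$ have the same law, hence the same spectrum. After rescaling, we may assume that $\|1-a_i\|=\|1-a_i^\circ\|<1$. By Schur's formula, $(1-\Lambda-\epsilon^2\gamma a_ia_j)^{-1}$ and $(1-\Lambda-\epsilon^2\gamma a_i^{-1})^{-1}$ are the upper left corners of the inverses of
\begin{equation*}
\begin{pmatrix}1-\Lambda&\epsilon\gamma a_i\\ \epsilon a_j&1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1-\Lambda&\epsilon\gamma\\ \epsilon&a_i\end{pmatrix}.
\end{equation*}
For small $\Lambda$ and $\epsilon$, each of these matrices is the identity minus a pencil of size $2n$ and of norm less than one. We conclude by summing the Neumann series.
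\end{proof}

\subsection{Proof of Theorem \ref{Th1}}
Let $x$ be given by Theorem \ref{Th2}. For small $b,\gamma\in M_n\otimes N$, we have
\begin{equation*}
(1-b-\gamma x)^{-1}=\big(1-(1-b)^{-1}\gamma x\big)^{-1}(1-b)^{-1}.
\end{equation*}
So $((b_a),x)$ and $((b_a),S)$ are $n$-isospectral. It therefore suffices to build a copy of $a^\circ$ from some $N$ and $S$ by finitely many of the operations in Lemma \ref{Lin}, with formulas that respect adjoints. Indeed, we then define $a$ by the same formulas in $x$, append all $*$-monomials of degree at most $D$, and take $n=2^JD$, where $J$ is the total number of operations.

Let $N=N_*\otimes M_k$, where $N_*$ is chosen below and $k$ is a power of two with $k^2\geq2d+2$. Choose unitaries $v_1,\dots,v_{2d+2}\in M_k$ which are orthogonal for the trace. The operators $l_i:=v_iL^*v_i^*$ satisfy $l_i^*bl_j=\delta_{ij}\tau(b)$ for $b\in N_*$, and $l_i^*$ vanishes on $L^2(N)$. Hence the variables
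\begin{equation*}
s_i:=v_iSv_i^*=l_i+l_i^*
\end{equation*}
form a free semicircular family which is free from $N_*$. Taking $N_*=\mathbb C$ proves (i).

For (iii), choose $N_*$ containing, for each $i$, an element with the law of $a_i^\circ$. Write this element as $\lambda_{i0}+\sum_j\lambda_{ij}e_{ij}$, with real coefficients and projections $e_{i1}\leq e_{i2}\leq\cdots$ different from $1$. Let $g_i:=(s_{2i-1}+\sqrt{-1}\,s_{2i})/\sqrt2$, a circular variable. For $e=e_{ij}$, the operator $eg_i^*g_ie$ has a Marchenko--Pastur law in the compressed space, so it is bounded below there by $(1-\sqrt{\tau(e)})^2>0$. The range projection of $g_ie$ is therefore
\begin{equation*}
Q_{ij}=g_ie\,(eg_i^*g_ie+1-e)^{-1}eg_i^* .
\end{equation*}
These projections increase with $j$, and $\tau(Q_{ij})=\tau(e_{ij})$. So $\lambda_{i0}+\sum_j\lambda_{ij}Q_{ij}$ has the law of $a_i^\circ$. Multiplying the $g_i$ on the left by Haar unitaries, free from each other and from everything else, does not change the joint law. It conjugates our $d$ variables by these unitaries, so the variables are free. This proves (iii).

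For (ii), use the same construction with $N_*=M_2$ to get $d+1$ free symmetries $\varsigma_0,\dots,\varsigma_d$ of trace zero. They generate a copy of the free product of $d+1$ groups of order two, with its canonical trace. The products $\varsigma_0\varsigma_i$ freely generate its subgroup of even words, so they are $*$-free Haar unitaries.

In cases (i) and (ii), $N$ is a full matrix algebra whose size is a power of two, so that $N\otimes M_{2^\infty}\cong M_{2^\infty}$. \qed

\subsection{Back to compressions: proof of Corollary \ref{Cor1}}
Apply Theorem \ref{Th1}(iii) to a free pair $(P^\circ,Z^\circ)$, with $D$ at least $16$ and at least the number of atoms of $\mu$. The resulting pair $(P,Z)$ has the prescribed marginal laws. It generates a von Neumann subalgebra of the hyperfinite factor, and such a subalgebra is amenable. On the other hand, a tracial free product $\mathbb C^2*\mathbb C^k$ with $k\geq3$ has an interpolated free group factor as a direct summand (\cite{Dyk}). So $P$ and $Z$ are not free.

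On the support of $\mu$, the function $f$ agrees with a polynomial of degree at most $D$. Hence $(P,f(Z))$ and $(P^\circ,f(Z^\circ))$ are $16$-isospectral. They remain so after appending $(Y_t,Y_t^*)$, taken $*$-free from each pair. Indeed, a pencil $\Lambda$ in the first two variables and a pencil in $(Y_t,Y_t^*)$ are free with amalgamation over $M_{16}$. Their $M_{16}$-valued $R$-transforms therefore add (\cite{Voi1}), and that of $\Lambda$ is determined by the moments $\tau[(\gamma\Lambda)^m]$, $\gamma\in M_{16}$.

Four applications of Lemma \ref{Lin} now show that $PY_tf(Z)Y_t^*P$ has the same law as $P^\circ Y_tf(Z^\circ)Y_t^*P^\circ$. Since $Y_tf(Z^\circ)Y_t^*$ is free from $P^\circ$ and has law $f_*\mu$, the Nica--Speicher formula ends the proof. \qed

\begin{rem}
Our construction uses matrices of unbounded size. We do not know whether, for every $D$, the tuple in Theorem \ref{Th1} can be chosen in a finite von Neumann algebra of type $\mathrm I$, as it can for two projections.
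\end{rem}

\end{document}
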